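\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\zo}{\{0,1\}}
\newcommand{\leqp}{\leq^{+}}
\newcommand{\geqp}{\geq^{+}}
\newcommand{\eqp}{=^{+}}
\newcommand{\rt}{\mathcal{R}}

\title{A one-column proof of the Romashchenko--Zimand inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Romashchenko and Zimand proved that if the pairs of $n$-bit strings are covered by combinatorial rectangles, and a rectangle $R$ of the covering contains $(x,y)$, then $I(x:y) \geq I(x:y \mid R) - \log\rho - O(\log n)$. Here $I$ is algorithmic mutual information given the covering, and $\rho$ is the largest number of rectangles passing through one cell of $R$. Their proof builds an auxiliary pair of conditionally independent copies of $x$ and $y$. We replace this construction by a count of rectangles along a single column. The argument also shows that only the overlaps in that column matter. The same count, made over the whole table, handles any fixed number of parties and proves the original inequality without the Kolmogorov--Levin theorem.
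\end{abstract}

\section{Introduction}

Take two independent random $n$-bit strings $x$ and $y$, and let $t$ be their bitwise XOR. The mutual information $I(x:y)$ is close to $0$, while $I(x:y\mid t)$ is close to $n$. Thus a condition can create mutual information, and the quantity $I(x:y:t)=I(x:y)-I(x:y\mid t)$ can be far below zero. Romashchenko and Zimand~\cite[Lemma~4.6]{RZa} found that, up to logarithmic precision, this never happens when $t$ names the part containing $(x,y)$ in a computable partition into rectangles. Transcripts of deterministic communication protocols are the main example.

In a second paper they allowed the rectangles to overlap, as they do in nondeterministic protocols. The loss is measured by the \emph{thickness} $\rho(R)$ of a rectangle $R$, the largest number of rectangles of the covering that share a cell of $R$.

\begin{theorem}[{\cite[Theorem~3.1]{RZb}}]
\label{t:rz}
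Let $\Pi$ be a nondeterministic protocol with inputs of length at most $n$, and let $R$ be the rectangle that it selects on input $(x,y)$. Then
\[
I(x:y\mid\Pi)\geq I(x:y\mid R,\Pi)-\log\rho(R)-O(\log n).
\]
\end{theorem}

This is the main theorem of~\cite{RZb}, where it is applied to Arthur--Merlin protocols and to information complexity. The proofs in~\cite{RZa,RZb}, which are the only earlier ones we know, share one plan. They replace $(x,y)$ by a pair of ``clones'' $(x',y')$ that are independent given $R$, estimate the complexity of $(x',y',R)$ from both sides, and transfer the result back to $(x,y)$. This is the algorithmic form of the copy trick of Zhang and Yeung~\cite{ZY}, which Kaced, Romashchenko and Vereshchagin~\cite{KRV} had used for a related inequality for Shannon entropy. Shen's later account~\cite{Shen} points to the same method.
\medskip

\textbf{Our contributions.} We show that the auxiliary pair is unnecessary. Here is the argument for a partition, ignoring logarithmic terms. Keep only the rows of complexity at most $k=C(x)$. There are at most about $2^k$ of them. Suppose that about $2^a$ of them are rows of $R$. Then $C(x\mid R)\leq a$. Also, $R$ takes up $2^a$ of the remaining cells in column $y$, and the column has room for only $2^{k-a}$ such rectangles, so $C(R\mid y)\leq k-a$. Adding the two bounds gives
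\[
C(x\mid R)+C(R\mid y)\leq C(x),
\]
and the theorem follows because $C(x\mid y)\leq C(R\mid y)+C(x\mid y,R)$.

Section~\ref{s:main} gives the full proof for coverings. Since it looks at one column only, it proves somewhat more than Theorem~\ref{t:rz}: the thickness need only be measured on the cells of $R$ in column $y$.

The last two sections are not needed for this proof. In Section~\ref{s:multi} we count over the whole table instead of one column. This gives the multi-party inequality of~\cite{RZb}, and for two parties it proves Theorem~\ref{t:rz} directly from the definition of complexity. In Section~\ref{s:game} a weighted form of that count gives an explicit strategy in a game that Shen~\cite{Shen} solved nonconstructively by means of the Romashchenko--Zimand inequality.

\section{Prerequisites and notation}
\label{s:basics}

We write $C(x\mid z)$ for plain conditional Kolmogorov complexity and, as in~\cite{RZb}, put
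\[
I(x:y\mid z)=C(x\mid z)+C(y\mid z)-C(x,y\mid z).
\]
Logarithms are binary. The signs $\leqp$, $\geqp$, $\eqp$ allow an error $O(\log n)$, where $n\geq2$ bounds the lengths of the inputs. The hidden constant does not depend on the protocol or on the inputs.

We use three textbook facts (see~\cite{LV,SUV}). Each holds uniformly in the condition $z$.
\begin{itemize}
\item[(F1)] \emph{Indexing.} Suppose that a fixed algorithm, given $z$ and $O(\log n)$ further bits, enumerates a set of at most $2^m$ objects. Then $C(w\mid z)\leqp m$ for each $w$ in this set, since $w$ is determined by its position in the enumeration.

\item[(F2)] \emph{Composition.} If $x$ has length $O(n)$, then $C(x\mid z)\leqp C(w\mid z)+C(x\mid w,z)$ for every $w$. Indeed, one can concatenate the two programs and state the length of the second, which is $O(n)$.

\item[(F3)] \emph{The Kolmogorov--Levin theorem}~\cite{ZL}. We have $C(x,y\mid z)=C(y\mid z)+C(x\mid y,z)$ up to an error $O(\log(2+C(x,y\mid z)))$. In particular, for $x,y$ of length at most $n$, the two usual definitions of mutual information agree:
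\[
I(x:y\mid z)\eqp C(x\mid z)-C(x\mid y,z).
\]
\end{itemize}

\subsection{Protocols and thickness}

A \emph{rectangle} is a product $S\times T$ of finite sets of strings. Its \emph{rows} are the elements of $S$, its \emph{columns} are the elements of $T$, and its \emph{cells} are the pairs in $S\times T$. Apart from $\rho_y$, the following notions are those of~\cite{RZb}.

\begin{definition}
Let $D=\zo^{n_1}\times\zo^{n_2}$ with $n_1,n_2\leq n$. A (nondeterministic) protocol $\Pi=(\rt,t)$ on $D$ consists of a finite family $\rt$ of rectangles covering $D$ and a map $t\colon D\to\rt$ such that $(x,y)\in t(x,y)$ for all $(x,y)\in D$.
\end{definition}

\begin{definition}
The thickness $\rho_{u,v}$ of a cell $(u,v)$ counts the members of $\rt$ containing it. For $R=S\times T\in\rt$ and $y\in T$, put
\[
\rho(R)=\max_{(u,v)\in R}\rho_{u,v}
\qquad\text{and}\qquad
\rho_y(R)=\max_{u\in S}\rho_{u,y}.
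\]
\end{definition}

A protocol is a finite object. An algorithm that is given $\Pi$ can list the rectangles of $\rt$ and compute the thickness of any cell.

\section{The main inequality}
\label{s:main}

Since $\rho_y(R)\leq\rho(R)$, the next statement, with $R=t(x,y)$, implies Theorem~\ref{t:rz}.

\begin{theorem}
\label{t:main}
Let $\Pi=(\rt,t)$ be a protocol on $D$, let $(x,y)\in D$, and let $R\in\rt$ contain $(x,y)$. Then
\[
I(x:y\mid\Pi)\geqp I(x:y\mid R,\Pi)-\log\rho_y(R).
\]
\end{theorem}

\begin{remark}
The proof makes no use of the map $t$. So it applies equally with the condition $\rt$ in place of $\Pi$, which is the form in~\cite[Theorem~1.2]{RZb}.
\end{remark}

\begin{proof}
All complexities are conditional on $\Pi$, and all algorithms are given $\Pi$. We leave this out of the notation. Write $R=S\times T$ and $r=\lceil\log\rho_y(R)\rceil$. We may assume $r\leq n$, since otherwise the claim follows from $I(x:y)\geqp0$ and $I(x:y\mid R)\leqp n$. Put
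\[
k=C(x),\qquad X=\{u : C(u)\leq k\},\qquad a=\lfloor\log|S\cap X|\rfloor .
\]
The set $X$ has fewer than $2^{k+1}$ elements and can be enumerated given $k$. As $x\in S\cap X$, we have $0\leq a\leq k\leq n+O(1)$, so $k,a,r$ take $O(\log n)$ bits in all.

Given $R$ and $k$, we can enumerate $S\cap X$. By (F1),
\begin{equation}
\label{e:row}
C(x\mid R)\leqp a.
\end{equation}

Now mark those cells of $X\times\{y\}$ that have thickness at most $2^r$, and call a rectangle of $\rt$ \emph{heavy} if it contains at least $2^a$ marked cells. The rectangle $R$ is heavy, because it contains $(S\cap X)\times\{y\}$ and all these cells are marked. There are fewer than $2^{k+1}$ marked cells, each in at most $2^r$ rectangles, so there are fewer than $2^{k+1+r-a}$ heavy rectangles. Given $y,k,a,r$, we can enumerate the marked cells, and hence the heavy rectangles. By (F1),
\begin{equation}
\label{e:rect}
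C(R\mid y)\leqp k+r-a.
\end{equation}

Therefore
\begin{align*}
I(x:y)&\eqp k-C(x\mid y) &&\text{by (F3)}\\
&\geqp k-C(R\mid y)-C(x\mid y,R) &&\text{by (F2)}\\
&\geqp C(x\mid R)-C(x\mid y,R)-r &&\text{by \eqref{e:row} and \eqref{e:rect}}\\
&\eqp I(x:y\mid R)-r &&\text{by (F3).}\qedhere
\end{align*}
\end{proof}

\subsection{Comparison with the earlier proof}

The proof in~\cite{RZb} has four steps.
\begin{enumerate}
\item It defines a set of clones of $x$ and a set of clones of $y$, and bounds both sizes from below.
\item It picks a pair $(x',y')$ of maximal complexity given $R$ in the product of these sets.
\item It bounds $C(x',y',R)$ from below by the Kolmogorov--Levin theorem.
\item It bounds $C(x',y',R)$ from above in terms of $C(x)$, $C(y)$ and the thickness.
\end{enumerate}
We keep half of the first step: $S\cap X$ is their set of clones of $x$, and \eqref{e:row} is their bound on its size. Everything else in this list is replaced by the count behind~\eqref{e:rect}. There are no clones of $y$, no choice of an incompressible element, and no independent copies. The Kolmogorov--Levin theorem serves only to rewrite the definition of $I$, and Remark~\ref{r:nokl} below shows how to obtain Theorem~\ref{t:rz} without it.

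The idea of enumerating the few objects whose fibers exceed a threshold is classical. It comes from the standard proof of the Kolmogorov--Levin theorem~\cite{ZL}. The sum of \eqref{e:row} and~\eqref{e:rect} also has a familiar meaning. For $r=0$, it says that the holder of $y$ learns no more from $R$ than an outside observer learns about $x$. For interactive protocols and Shannon entropy, comparisons of this kind are proved by induction on the rounds (see~\cite{BR}). The count above needs no rounds. It uses only that every row of $R$ meets column $y$ inside $R$.

\section{Multi-party protocols}
\label{s:multi}

Fix $\ell\geq2$. The hidden constants may now depend on $\ell$. For $\ell$ parties with inputs of length at most $n$, cells are $\ell$-tuples and rectangles are products $S_1\times\dots\times S_\ell$. Protocols and $\rho(R)$ are defined as before. We again omit the condition $\Pi$ outside the statement of the theorem.

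\begin{theorem}
\label{t:multi}
If a rectangle $R$ of an $\ell$-party protocol $\Pi$ contains the input $(x_1,\dots,x_\ell)$, then
\begin{equation}
\label{e:multi}
C(R\mid\Pi)+\sum_{i=1}^{\ell}C(x_i\mid R,\Pi)\leqp\sum_{i=1}^{\ell}C(x_i\mid\Pi)+\log\rho(R).
\end{equation}
\end{theorem}

\begin{proof}
Write $R=S_1\times\dots\times S_\ell$ and $r=\lceil\log\rho(R)\rceil$. Put $k_i=C(x_i)$, $X_i=\{u:C(u)\leq k_i\}$ and $a_i=\lfloor\log|S_i\cap X_i|\rfloor$. As in~\eqref{e:row}, $C(x_i\mid R)\leqp a_i$ for each $i$.

Mark the cells of $X_1\times\dots\times X_\ell$ of thickness at most $2^r$, and call a rectangle of $\Pi$ heavy if it contains at least $2^{a_1+\dots+a_\ell}$ marked cells. Then $R$ is heavy, and there are fewer than $2^m$ heavy rectangles, where $m=r+\sum_i(k_i+1-a_i)$. They can be enumerated given $r$ and all the $k_i,a_i$. Describe $R$ by the numbers $k_i,a_i$, followed by its position in this enumeration written with exactly $m$ bits. The length of the last part determines $r$, however large $r$ is. Hence $C(R)\leqp r+\sum_i(k_i-a_i)$. Adding the $\ell+1$ bounds gives~\eqref{e:multi}.
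\end{proof}

\begin{remark}
\label{r:nokl}
For $\ell=2$, add to~\eqref{e:multi} the inequality $C(x,y)\leqp C(R)+C(x,y\mid R)$ from (F2). After cancelling $C(R)$ we get
\[
C(x\mid R)+C(y\mid R)-C(x,y\mid R)\leqp C(x)+C(y)-C(x,y)+\log\rho(R).
\]
This is Theorem~\ref{t:rz}, obtained without (F3). The proof in~\cite{RZb} also passes through the case $\ell=2$ of~\eqref{e:multi}, but reaches it by the four steps listed above.
\end{remark}

\begin{remark}
If $R=t(x_1,\dots,x_\ell)$, then $R$ is computable from $\Pi$ and the inputs, so $C(R,x_i)=O(n)$. By (F3), $C(R\mid x_i)\eqp C(R)+C(x_i\mid R)-C(x_i)$. Summing over $i$ and using~\eqref{e:multi}, we obtain
\[
\sum_{i=1}^{\ell} C(R\mid x_i)\leqp(\ell-1)\,C(R)+\log\rho(R),
\]
which is~\cite[Theorem~7.1]{RZb}.
\end{remark}

\section{Application to a rectangle game}
\label{s:game}

Shen~\cite{Shen} considers the following game, with positive integer parameters $n,a,b$. The first player presents $ab$ pairwise disjoint rectangles in $\zo^n\times\zo^n$, one at a time. The second player must at once charge each rectangle either to all its rows or to all its columns.

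From the Romashchenko--Zimand inequality, Shen deduces that the second player can keep every row to $a\cdot\mathrm{poly}(n)$ charges and every column to $b\cdot\mathrm{poly}(n)$ charges, and he remarks that no direct proof was known. He also reports a weaker bound of Kozachinskiy and Steifer for a voting version of the game, obtained from the weighted majority method of Littlestone and Warmuth~\cite{LW}. That method gives the full bound if the count of Section~\ref{s:multi} is made with the \emph{final} weights.

\begin{theorem}
In this game the second player has an explicit strategy that charges each row at most $a(n+2)$ times and each column at most $b(n+2)$ times.
\end{theorem}

\begin{proof}
Start with weight $1$ on every row and every column, and let $w(\cdot)$ denote the current weight of a set. When $S\times T$ arrives and $w(S)/a\leq w(T)/b$, charge its rows and multiply their weights by $1+1/a$. Otherwise charge its columns and multiply their weights by $1+1/b$.

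Let $w^*$ denote the final weights. Weights never decrease, so this move raises the total weight by
\[
\min\{w(S)/a,\ w(T)/b\}\leq\sqrt{w^*(S)\,w^*(T)/(ab)}.
\]
Let $W_1$ and $W_2$ be the final total weights of the rows and of the columns, and put $W=W_1+W_2$. The rectangles $S_j\times T_j$ that were played are disjoint, so
\[
\sum_{j=1}^{ab}w^*(S_j)\,w^*(T_j)\leq W_1W_2\leq W^2/4.
\]
By the Cauchy--Schwarz inequality, the $ab$ increments add up to at most $W/2$. The initial total weight was $2^{n+1}$, and hence $W\leq2^{n+2}$. A row charged $c$ times ends with weight $(1+1/a)^c\geq2^{c/a}$, so $c\leq a(n+2)$. The same reasoning applies to columns, with $b$ in place of $a$.
\end{proof}

\end{document}
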